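\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{dfn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\DeclareMathOperator{\tr}{tr}

\title{Pure Bayesian Nash Equilibrium for Random Gaussian Multigames:\\ a Sharp Purification Threshold for Two Actions and Many Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how much private information a typical game needs in order to have a pure Bayesian Nash Equilibrium. We consider $n$-agent uniform multigames with independent types, a fixed number $m$ of local games and independent standard Gaussian payoffs. For every finite prior, however fine, the expected number of pure equilibria is exactly $1$, and in large games the probability that one exists is at most $1-1/e+o(1)$, its value under complete information. We then take two actions and give each agent the prior $(1-\eta)\mu+\eta\nu$, where $\mu$ is a fixed finite prior and $\nu$ has a fixed $C^2$ density. As $n\to\infty$ there is a sharp transition at an explicit weight $\eta_c$, of order $n^{-1/2}$ for $m\ge3$ and $(n\log n)^{-1/2}$ for $m=2$. If $\eta$ stays below $\eta_c$ by a constant factor, the number of pure equilibria converges to a Poisson law of mean $1$. If it stays above by a constant factor, pure equilibria exist with probability tending to $1$, and for $m\geq 3$ there are exponentially many.
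\end{abstract}

\section{Introduction}

A finite game need not have an equilibrium in pure strategies. If the payoffs of a large game are drawn independently from one continuous distribution, a pure equilibrium exists with probability close to $1-1/e$ \cite{dresher,agg,rinott}. Private information can remove this difficulty: with private values and independent atomless types, every game with finitely many actions has a pure equilibrium \cite{radner,milgrom}. These purification theorems give no exact equilibrium once the prior has atoms.

Huot and Edalat \cite{huot} study both kinds of prior for uniform multigames, in which an agent's type is a vector of weights on several local games. For continuous priors they obtain pure equilibria made of threshold strategies. For finite priors they show that existence can depend on the prior, and they investigate it by experiments on random payoff matrices. They leave aside priors that have both a discrete and a continuous part.

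Their work raises two questions. Does a finite prior with very many types make pure equilibria likely, as its continuous limit does? If not, how much continuous private information is needed? We answer both for large games with Gaussian payoffs, the second in the case of two actions.

\subsection{Random multigames}

\begin{dfn}[Random multigame]
The random multigame $G_{m,n,k}$ consists of:
\begin{enumerate}
\item A set $I=\{1,\dots,n\}$ of $n\ge2$ agents, each with the same set $A$ of $k\ge2$ actions.
\item Payoffs $u_{ij}(a)$ for each agent $i$, local game $j\in\{1,\dots,m\}$ and profile $a\in A^n$. These are independent standard Gaussian variables, and their values are common knowledge.
\item Independent private types $\theta_i$ in the simplex $\Theta=\{\theta\in\R^m_+:\sum_j\theta_j=1\}$, with priors $p_i$ that do not depend on the payoffs.
\item The utility $\sum_j\theta_{ij}u_{ij}(a)$ for agent $i$.
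\end{enumerate}
\end{dfn}

Multiplying all payoffs by a positive number does not change the equilibria. Probabilities in this model are therefore proportions of the unit sphere in the space of payoff matrices.

\begin{dfn}
A pure Bayesian Nash Equilibrium is a profile of measurable maps $s_i:\Theta\to A$ such that, for each $i$ and $p_i$-almost every type $\theta_i$, the action $s_i(\theta_i)$ maximizes the expected utility of that type against $s_{-i}$. Strategies that agree almost everywhere are identified. We write $W$ for the number of such equilibria.
\end{dfn}

From now on ``equilibrium'' means pure Bayesian Nash Equilibrium.

\subsection{Discrete and mixed priors}

In Section~\ref{sec:discrete} we show that $\E W=1$ for all finite priors. We also show that, for fixed $m$,
\[
\P(W\ge1)\le 1-1/e+o(1)\qquad\text{as } n+k\to\infty ,
\]
with an explicit error that does not depend on the priors (Theorem~\ref{thm:discrete}). The number of types may grow arbitrarily fast with the game. In this sense no finite amount of private information purifies a typical large multigame.

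In Section~\ref{sec:mixed} we take two actions and let each agent draw its type from a fixed $C^2$ density with probability $\eta$, and from a fixed finite prior otherwise. Our main result, Theorem~\ref{thm:main}, gives an explicit critical weight $\eta_c(n)\to0$ such that
\[
\lim_{n\to\infty}\P(W\ge1)=
\begin{cases}
1-1/e&\text{if }\limsup \eta/\eta_c<1,\\
1&\text{if }\liminf \eta/\eta_c>1.
\end{cases}
\]
Thus a vanishing continuous part is enough, and we determine the weight it needs, including the leading constant. For a double game ($m=2$) whose prior mixes one atom with the uniform distribution, $\eta_c=\sqrt{3\pi/(n\log n)}$.

\subsection{Related work}

Multigames and their relation to linear multidimensional Bayesian games are developed in \cite{egs,eh}. The purification theorems of Radner and Rosenthal \cite{radner}, Milgrom and Weber \cite{milgrom} and He and Sun \cite{he} cover all payoffs and require atomless information. Harsanyi \cite{harsanyi} lets the \emph{size} of an atomless perturbation vanish. Here it is the \emph{probability} of the atomless part that vanishes.

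For random games of complete information, the limit $1-1/e$ was obtained by Dresher \cite{dresher} for many actions. Poisson limits for many agents were proved by the Chen--Stein method in \cite{agg,rinott}, and Proposition~\ref{prop:stein} is a form of that method. Equilibria are known to become abundant if payoffs are positively correlated \cite{rinott}, if ties are frequent \cite{amiet}, or if approximate equilibria are accepted \cite{pradelski}. We keep independent continuous payoffs and exact equilibria. McLennan \cite{mclennan} studies the expected number of mixed equilibria for payoffs uniform on spheres.

The mechanism behind our transition is the loss of stability described by May \cite{may}. Its effect on the expected number of equilibria of random dynamical systems is studied in \cite{wainrib,fyodorov}, and Kivimae \cite{kivimae} proves concentration of that number in a spherical model. Those systems are continuous, whereas atoms make best responses discontinuous, so that existence itself is at stake here. We borrow three ideas: the Kac--Rice formula \cite{azais}, the tracking of the distance between two configurations of a random network \cite{derrida}, and the treatment of characteristic polynomials by Bordenave, Chafa\"i and Garc\'ia-Zelada \cite{bordenave}.

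\section{Random multigames with discrete type space}\label{sec:discrete}

\subsection{General remarks}

This subsection applies to arbitrary priors. The \emph{support} of a pure strategy profile is $S=(S_1,\dots,S_n)$, where $S_i$ is the set of actions that agent $i$ plays with positive probability. Let $N_S$ be the number of equilibria with support $S$.

\begin{dfn}[Separated profiles]
Two supports $S,S'$, or two profiles with these supports, are \emph{separated} if $S_i\cap S'_i=\emptyset$ for at least two agents $i$.
\end{dfn}

Let $b_1$ be the sum of $\E N_S\,\E N_{S'}$ over ordered pairs $(S,S')$ that are not separated. Let $b_2$ be the expected number of equilibria that fail to be separated from some other equilibrium.

\begin{prop}\label{prop:stein}
If $\lambda=\E W<\infty$, then for all $x\in[0,1]$,
\[
e^{-\lambda(1-x)}-b_1\le \E x^W\le e^{-\lambda(1-x)}+b_2 .
\]
\end{prop}

\begin{proof}
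The variable $N_S$ depends only on those payoffs $u_{ij}(a)$ for which $a_l\in S_l$ for all $l\ne i$. Separated supports use disjoint sets of payoffs. So $N_S$ is independent of the number $W_S$ of equilibria whose support is separated from $S$. Put $g(x)=\E x^W$ and
\[
\tilde g(x)=\sum_S\E[N_Sx^{W_S}]=\sum_S\E N_S\,\E x^{W_S}.
\]
We have $g'(x)=\sum_S\E[N_Sx^{W-1}]$. If an equilibrium has support $S$, then $W_S\le W-1$, with equality when it is separated from all the others. Hence $0\le\tilde g-g'\le b_2$. Since $0\le x^{W_S}-x^W\le W-W_S$, we also have $0\le\tilde g-\lambda g\le b_1$. Therefore $-b_2\le g'(u)-\lambda g(u)\le b_1$. Multiply by $e^{-\lambda(u-x)}$, integrate over $u\in[x,1]$ and use $g(1)=1$.
\end{proof}

\subsection{Existence of pure Bayesian Nash Equilibrium}

\begin{thm}\label{thm:discrete}
For the random multigame $G_{m,n,k}$ with any finitely supported priors, $\E W=1$ and
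\[
\P(W\ge1)\le1-\frac1e+n\varrho^{\,n-1},\qquad
\varrho=\min\Big\{1-\frac{2}{k^{2m}},\ \frac{(1+\log k)^{2m-2}}{k}\Big\}.
\]
For fixed $m$, the term $n\varrho^{\,n-1}$ tends to $0$ as $n+k\to\infty$.
\end{thm}

\begin{proof}
Fix a pure profile $s$. The expected local payoffs of agent $i$ against $s_{-i}$ form a $k\times m$ matrix of independent centered Gaussians with a common positive variance. Its best response is almost surely unique and is unchanged by rescaling this matrix. So its law $Q_i$ does not depend on $s$. The matrices of different agents are independent, so $s$ is an equilibrium with probability $\prod_iQ_i(s_i)$. Summing over $s$ gives $\E W=1$. It also follows that $b_1$ is the probability that two independent samples from $\prod_iQ_i$ are not separated.

We claim that two independent samples from $Q_i$ use a common action with probability at most $\varrho$. A given action is best in all local games with probability $k^{-m}$, and then every type plays it. So the two samples use disjoint sets of actions with probability at least $k(k-1)k^{-2m}\ge 2k^{-2m}$.

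Next, the row of an action that is used cannot be strictly dominated in every coordinate by another row. Let $M(k,m)$ be the expected number of undominated rows. Then $M(k,1)=1$, and sorting the rows by their last coordinate gives $M(k,m)=\sum_{r\le k}M(r,m-1)/r$, as in \cite{bentley}. Thus $M(k,m)\le(1+\log k)^{m-1}$. By symmetry between actions, the probability of a common action is at most $M(k,m)^2/k$. This proves the claim.

If two profiles are not separated, at least $n-1$ agents use a common action in them. So $b_1\le n\varrho^{\,n-1}$, and Proposition~\ref{prop:stein} at $x=0$ gives the bound. For fixed $m$ we have $\varrho\to0$ as $k\to\infty$ and $\sup_k\varrho<1$, which gives the last statement.
\end{proof}

\section{Random multigames with mixed type space}\label{sec:mixed}

\subsection{General remarks}

From now on there are two actions, $C$ and $D$. We fix $m\ge2$, a finitely supported prior $\mu$, and a prior $\nu$ whose density $f_\nu$ is $C^2$ on the closed simplex. In the game with $n$ agents, every agent has the prior
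\[
p=(1-\eta)\mu+\eta\nu,\qquad \eta=\eta_n\in[0,1].
\]
For a prior $q$ and $\zeta\in\R^m$, put $h_q(\zeta)=q\{\theta:\theta\cdot\zeta>0\}$.

\begin{dfn}[Critical weight]
Let $\kappa$ be the average over the unit sphere of $\R^m$ of
\[
\frac{|\nabla h_\nu|^2}{\big(h_\mu^2+(1-h_\mu)^2\big)^2}.
\]
The \emph{critical weight} is
\[
\eta_c=\sqrt{\frac{2}{\kappa\, n\log n}}\quad\text{if }m=2,\qquad
\eta_c=\sqrt{\frac{m-2}{\kappa\, n}}\quad\text{if }m\ge3 .
\]
\end{dfn}

\begin{thm}\label{thm:main}
Consider $G_{m,n,2}$ with $m,\mu,\nu$ fixed as above, and let $n\to\infty$.
\begin{enumerate}
\item[(a)] If $\liminf\eta/\eta_c>1$, there is $c>0$ such that, with probability tending to $1$, we have $W\ge e^{cn}$ when $m\ge3$ and $W\ge\exp(n^c)$ when $m=2$.
\item[(b)] If $\limsup\eta/\eta_c<1$, then $\E W\to1$ and $W$ converges in law to a Poisson variable of mean $1$. In particular $\P(W\ge1)\to1-1/e$.
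\end{enumerate}
\end{thm}

The critical weight is the point at which best responses begin to amplify a very small change in the strategy profile. Above it, approximate equilibria do not cluster, and a second moment argument produces them. We then correct them to exact equilibria. Below it, we show that the expected number of equilibria tends to $1$ and that distinct equilibria are separated.

In the proofs, $c$ and $K$ are positive constants that may change from line to line. They may depend on $m,\mu,\nu$ and on the sequence $(\eta_n)$, but not on $n$, which is always assumed large. We write ``w.h.p.'' for ``with probability tending to $1$'', and $\E[X;\cF]$ for $\E[X\mathbf 1_{\cF}]$.

\subsection{Threshold strategy}

We describe an agent who plays $C$ with probability $x$ by the angle $\alpha(x)\in[0,\pi/2]$ for which $(\sin\alpha,\cos\alpha)$ is proportional to $(x,1-x)$. Note that $\alpha'(x)=1/(x^2+(1-x)^2)\in[1,2]$. As in \cite{huot}, the \emph{threshold strategy} with threshold $\zeta$ plays $C$ if $\theta\cdot\zeta>0$ and $D$ if $\theta\cdot\zeta<0$. Let
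\[
H(\zeta)=\alpha(h_p(\zeta)),\qquad
\Omega=\{\zeta\in\R^m:\ \zeta_j\ne0\text{ for all }j,\ \ \theta\cdot\zeta\ne0\text{ for all atoms $\theta$ of }\mu\}.
\]
For $\zeta\in\Omega$, indifferent types have probability zero and the strategy has angle $H(\zeta)$. The function $h_\mu$ is locally constant on $\Omega$. Also, $H=\pi/2$ on the open positive orthant and $H=0$ on the negative one.

\begin{lemma}\label{lem:regular}
The function $H$ is $C^2$ on $\Omega$, and $0<\kappa<\infty$. Put $\omega(\zeta)=1/(|\zeta|\min_j|\zeta_j|)$. If $\zeta\in\Omega$ and $h_\mu(\zeta+w)=h_\mu(\zeta)$, then
\[
|\nabla H(\zeta)|\le K\eta/|\zeta|,\qquad
|H(\zeta+w)-H(\zeta)-\nabla H(\zeta)\cdot w|\le K\eta\,\omega(\zeta)|w|^2 .
\]
\end{lemma}

\begin{proof}
For a bounded function $g$ of bounded support on $\R^m_+$, let $\mathcal Tg(\zeta)=\int\mathbf 1[x\cdot\zeta>0]\,g(x)\,dx$. The integrands at $\zeta$ and $\zeta+w$ differ only where $|x\cdot\zeta|\le|x||w|$, so
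\begin{equation}\label{eq:lip}
|\mathcal Tg(\zeta+w)-\mathcal Tg(\zeta)|\le K|w|/|\zeta| .
\end{equation}
We have $h_\nu=\mathcal Tg$ for $g(x)=f_\nu(x/|x|_1)\chi(|x|_1)$, where $\chi$ is a suitably normalized smooth bump supported in $[1,2]$. The substitution $x_j=y_j/|\zeta_j|$ shows that $h_\nu$ is $C^2$ off the coordinate hyperplanes, and that $\zeta_j\partial_jh_\nu=\mathcal Tg_j$ with $g_j=-\partial_j(x_jg)$. Differentiating this identity and applying \eqref{eq:lip} to $g$ and $g_j$ gives $|\partial_l\partial_jh_\nu|\le K\omega$.

It follows that $|h_\nu(\zeta+w)-h_\nu(\zeta)-\nabla h_\nu(\zeta)\cdot w|\le K\omega(\zeta)|w|^2$ for all $w$: use Taylor's formula if $|w|\le\frac12\min_j|\zeta_j|$, and \eqref{eq:lip} otherwise. Composing with $\alpha$ adds an error of at most $K\eta^2|w|^2/|\zeta|^2$. This proves the bounds and $\kappa<\infty$. Finally, $h_\nu$ is locally Lipschitz and not constant on the connected set $\R^m\setminus\{0\}$, so $\kappa>0$.
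\end{proof}

Put $\sigma(\zeta)=|\nabla H(\zeta)|$, and let $\kappa_\eta$ be the spherical average of $\alpha'(h_p)^2|\nabla h_\nu|^2$. Then $\kappa_\eta\ge\kappa/4$, and $\kappa_\eta\to\kappa$ as $\eta\to0$. Since $\sigma$ is homogeneous of degree $-1$, a standard Gaussian $\zeta$ satisfies
\begin{equation}\label{eq:energy}
\E[\sigma(\zeta)^2;|\zeta|\ge r]=\kappa_\eta\,\eta^2\Lambda(r),\qquad \Lambda(r):=\E[|\zeta|^{-2};|\zeta|\ge r].
\end{equation}
As $r\to0$, we have $\Lambda(r)\to1/(m-2)$ for $m\ge3$, and $\Lambda(r)=\log(1/r)+O(1)$ for $m=2$.

We now express best responses in terms of angles. The vectors
\[
U_i(a_{-i})=2^{-1/2}\big(u_{ij}(C,a_{-i})-u_{ij}(D,a_{-i})\big)_{j\le m}
\]
are independent standard Gaussians. For $\phi\in\R^n$ define
\[
Z_i(\phi)=\sum_{a_{-i}}U_i(a_{-i})\prod_{l\ne i:\,a_l=C}\sin\phi_l\prod_{l\ne i:\,a_l=D}\cos\phi_l ,
\qquad Z=(Z_1,\dots,Z_n).
\]
Against opponents with angles $\phi$, the best responses of agent $i$ are the threshold strategies with threshold $Z_i(\phi)$. The $mn$ coordinates of $Z$ are independent Gaussian fields, and those of $Z_i$ have covariance $\prod_{l\ne i}\cos(\phi_l-\phi'_l)$.

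For $F\subseteq I\setminus\{i\}$ write $\partial_F=\prod_{l\in F}\partial/\partial\phi_l$. Since $(\sin,\cos)$ and its derivative are orthonormal, the map $U\mapsto(\partial_FZ_i(\phi))_{i,F}$ is orthogonal for each $\phi$. We write its value as $(y,\xi)$, where $y=Z(\phi)$ and $\xi$ collects the terms with $F\neq\emptyset$. We write its inverse as $U=\Psi(\phi,y,\xi)$. The shifted field is determined by $(y,\xi)$ alone:
\[
Z_i(\phi+v)=\sum_{F}\partial_FZ_i(\phi)\prod_{l\in F}\sin v_l\prod_{l\notin F\cup\{i\}}\cos v_l .
\]
Let $\Xi$ be the $mn\times n$ derivative of $Z$ at $\phi$. It depends only on $\xi$.

\begin{lemma}\label{lem:field}
If $(y,\xi)$ is standard Gaussian, then w.h.p., for all $|v|\le1$,
\[
|Z(\phi+v)-y-\Xi v|\le\sqrt n\,(\log n)\,|v|^2,\qquad |Z(\phi+v)-y|\le n^2|v| .
\]
\end{lemma}

\begin{proof}
The covariance of each coordinate of $Z$ is the characteristic function of a vector $\varepsilon$ of independent signs. Its derivative in unit directions $v^1,\dots,v^d$, with $d\le3$, therefore has variance $\E\prod_a(\varepsilon\cdot v^a)^2\le15$. Consider the Gaussian process $u\cdot\partial_v^2Z(\phi+v')$, indexed by $u,v,v'$ in the unit balls of $\R^{mn},\R^n,\R^n$. By the variance bound, it is $K$-Lipschitz as a map into $L^2$. The Sudakov--Fernique inequality, applied against a linear Gaussian process, bounds its expected supremum by $K\sqrt n$. Markov's inequality and Taylor's formula give the first estimate. The second follows because $\E\|\Xi\|^2\le mn^2$.
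\end{proof}

For $z=(z_1,\dots,z_n)\in\Omega^n$, write $H(z)=(H(z_i))_i$ and $\sigma_i=\sigma(z_i)$. Let $B$ be the $n\times mn$ derivative of $H$ at $z$, take $\Xi$ at $\phi=H(z)$, and put
\[
J=B\Xi,\qquad\Delta=\det(\Id-J)=\det(\Id-\Xi B),\qquad R=(\Id-J)^{-1}\ \text{ if }\Delta\ne0 .
\]
Suppose $\xi$ is standard Gaussian and independent of $z$. Given $z$, we then have $J_{ii}=0$, and the other entries $J_{il}$ are independent centered Gaussians of variance $\sigma_i^2$. In particular
\begin{equation}\label{eq:meanone}
\E[\Delta\mid z]=1 .
\end{equation}

Let $\cE=\{z\in\Omega^n:z=Z(H(z))\}$. Let $\P^*$ be the law under which $(z,\xi)$ is standard Gaussian and $U=\Psi(H(z),z,\xi)$, so that $z\in\cE$.

\begin{prop}\label{prop:rice}
Almost surely, the equilibria are in bijection with $\cE$, where $z$ corresponds to the threshold strategies with thresholds $z_i$. For every measurable $\Phi\ge0$,
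\[
\E\sum_{z\in\cE}\Phi(z,U)=\E^*\big[|\Delta|\,\Phi(z,U)\big].
\]
\end{prop}

\begin{proof}
An equilibrium with angles $\phi$ and $z=Z(\phi)\in\Omega^n$ must consist of these threshold strategies, so $z\in\cE$. Conversely, each $z\in\cE$ gives an equilibrium, whose angles determine $z$. It remains to exclude equilibria with some $z_i\notin\Omega$.

If $z_i\ne0$, then $\phi_i=\alpha((1-\eta)x+\eta h_\nu(z_i))$, where $x$ is the $\mu$-mass of a set of atoms. So $(z_i,\phi_i)$ lies on one of finitely many locally Lipschitz graphs over $\R^m\setminus\{0\}$, or on the segment $\{0\}\times[0,\pi/2]$. This set is covered by countably many Lipschitz images of subsets of $\R^m$. Since $m\ge2$, its part with $z_i\notin\Omega$ is covered by such images of subsets of $\R^{m-1}$. The corresponding payoffs $U=\Psi(\phi,z,\xi)$ thus lie in countably many Lipschitz images of sets of dimension $\dim U-1$, which have measure zero.

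For the formula, consider the map $(z,\xi)\mapsto\Psi(H(z),z,\xi)$. It preserves the Euclidean norm, hence the value of the Gaussian density, and the preimages of $U$ correspond to the points of $\cE$. After composition with the orthogonal map $\Psi(H(z),\cdot,\cdot)^{-1}$, its derivative is block triangular with diagonal blocks $\Id-\Xi B$ and $\Id$. Its Jacobian is therefore $|\Delta|$, and the area formula gives the result.
\end{proof}

\subsection{Pairs of approximate equilibria}

For $\tau>0$, let $q_\tau(\zeta,\cdot)$ be the Gaussian density on $\R^m$ with mean $e^{-\tau}\zeta$ and covariance $(1-e^{-2\tau})\Id$. On the open set $\cB=\{z\in\Omega^n:\max_i|z_i|<\log n\}$, define the random measure
\[
V_\tau(dz)=\prod_iq_\tau\big(Z_i(H(z)),z_i\big)\,dz .
\]
For small $\tau$ it weights approximate solutions of $z=Z(H(z))$. Its expectation is the standard Gaussian measure restricted to $\cB$, so $\E V_\tau(\cB)\to1$.

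For $t\in(0,\infty]$, let $\varphi_t$ be the joint density of two standard Gaussian vectors $\zeta,\zeta'\in\R^m$ with cross-covariance $e^{-t}\Id$. Define
\[
\ell(\zeta,\zeta')=-\log\cos\big(H(\zeta)-H(\zeta')\big)\in[0,\infty].
\]
We will use that $-\log\cos x\ge x^2/2$, and that $-\log\cos x\le x^2$ for $|x|\le1$. For $z,z'\in\Omega^n$, put $\ell_i=\ell(z_i,z'_i)$ and $L=\sum_i\ell_i$. The two profiles are separated exactly when at least two of the $\ell_i$ are infinite. By the covariance of $Z$, the measure $M_\tau=\E[V_\tau\otimes V_\tau]$ has density
\begin{equation}\label{eq:pair}
\prod_i\varphi_{t_i}(z_i,z_i'),\qquad t_i=2\tau+\sum_{l\ne i}\ell_l ,
\end{equation}
on $\cB^2$. Finally, let $\Pi(t)$ be the probability that the sum of $n-1$ independent copies of $\ell(\zeta,\zeta')$, with $(\zeta,\zeta')\sim\varphi_t$, is at most $t$.

\begin{lemma}\label{lem:pairs}
Let $A_t=\{(z,z')\in\cB^2:t/(1+1/n)<2\tau+L\le t\}$. Uniformly in $\tau,t\in(0,\infty)$:
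\begin{enumerate}
\item $M_\tau(A_t)\le e^{3\log^2n}\,\Pi(t)$.
\item $M_\tau\big(A_t\cap\{\max_i|z_i-z_i'|>n^{1/25}\sqrt t\}\big)\le\exp(-n^c)$.
\item $M_\tau\big(\text{not separated, }L>n^{-3/2}\big)\le\exp(-n^c)$.
\end{enumerate}
\end{lemma}

\begin{proof}
With $x=e^{-t}$ we have
\begin{equation}\label{eq:mehler}
\frac{\varphi_t(\zeta,\zeta')}{\varphi_\infty(\zeta,\zeta')}=(1-x^2)^{-m/2}
\exp\Big(-\frac{x|\zeta-\zeta'|^2}{2(1-x^2)}+\frac{x(|\zeta|^2+|\zeta'|^2)}{2(1+x)}\Big).
\end{equation}
The first term in the exponent decreases with $x$, and $x/(1+x)$ is $1$-Lipschitz. So for $t'\le t$ and $|\zeta|,|\zeta'|<\log n$,
\[
\varphi_{t'}\le(t/t')^{m/2}\exp\big((e^{-t'}-e^{-t})\log^2n\big)\,\varphi_t .
\]
Put $T=2\tau+L$, and split $\cB^2$ into $n$ parts according to an agent $i$ with the largest $\ell_i$. Then $t_l\ge T/2$ for all $l\ne i$. On $A_t$ we have $t_l=T-\ell_l$ and $t-T\le T/n$. Using $(1-u)^{-1}\le4^u$ for $0\le u\le1/2$, we get
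\[
\prod_{l\ne i}\frac t{t_l}\le e\prod_{l\ne i}\Big(1-\frac{\ell_l}T\Big)^{-1}\le4e,\qquad
\sum_{l\ne i}(e^{-t_l}-e^{-t})\le2Te^{-T/2}\le2 .
\]
Hence \eqref{eq:pair} is at most
\[
Ke^{2\log^2n}\,\varphi_{t_i}(z_i,z_i')\prod_{l\ne i}\varphi_t(z_l,z_l').
\]
The number $t_i$ does not depend on $(z_i,z_i')$. Integrate over that pair first, keeping only the constraint $t_i\le t$, and sum over $i$. This proves (1). Under $\varphi_{t'}$ with $t'\le t$, the coordinates of $\zeta-\zeta'$ have variance at most $2t$. So the same integration and a Gaussian tail bound prove (2).

For (3), we first show that
\begin{equation}\label{eq:middle}
\Pi(t)\le\exp(-cn^{1/4})\qquad\text{for }n^{-3/2}\le t\le2\log^2n .
\end{equation}
Define $\beta\in(0,\pi/2)$ by $\cos\beta=e^{-t}$, so that $\beta\ge c\min(1,\sqrt t)$. For independent standard Gaussians $\zeta,g$, put $d(u)=\E|H(\zeta\cos u+g\sin u)-H(\zeta)|$. By rotation invariance, $d$ is subadditive. For $u\in[\pi/2,\pi]$ the two arguments of $H$ have nonpositive correlation. They then lie in the positive and negative orthants respectively with probability at least $4^{-m}$, so $d(u)\ge c$. Some integer multiple of $\beta$ lies in $[\pi/2,\pi]$, and hence $d(\beta)\ge c\beta$.

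As $H$ is bounded, it follows that $|H(\zeta)-H(\zeta')|\ge c\beta$ with probability at least $c\beta$ under $\varphi_t$. By the Chernoff bound, outside an event of probability $e^{-cn\beta}$ the sum defining $\Pi(t)$ is at least $cn\beta^3>t$. This proves \eqref{eq:middle}.

The region $n^{-3/2}<T\le\log^2n$ is covered by $O(n\log n)$ sets $A_t$, to which (1) and \eqref{eq:middle} apply. If $T>\log^2n$, then \eqref{eq:mehler} gives $\varphi_{t_l}\le(1+1/n)\varphi_\infty$ for $l\ne i$. If the pair is not separated, then $\ell_l<\infty$ for all $l\ne i$. Under $\varphi_\infty$, each $\ell_l$ is infinite with probability at least $2\cdot4^{-m}$. Integrating as before, this last region has mass at most $en(1-2\cdot4^{-m})^{n-1}$.
\end{proof}

\subsection{Existence above the critical weight}

In this subsection $\liminf\eta/\eta_c>1$. For a small fixed $\epsilon>0$, put $r_n=\epsilon$ if $m\ge3$ and $r_n=n^{-1/2+\epsilon}$ if $m=2$.

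\begin{lemma}\label{lem:expand}
If $\epsilon$ is small enough, then $\Pi(t)\le\exp(-cnr_n^2)$ for all $0<t\le4n^{-3/2}$.
\end{lemma}

\begin{proof}
Write $\zeta'=e^{-t}\zeta+\sqrt{1-e^{-2t}}\,g$ with $\zeta,g$ independent standard Gaussians. Let $\cF$ be the event
\[
r_n\le|\zeta|\le\log n,\qquad|g|\le\log n,\qquad\operatorname{dist}(\zeta,\R^m\setminus\Omega)\ge|\zeta|/\log n .
\]
On $\cF$, the vector $\zeta'-\zeta=\sqrt{2t}\,g+O(t\log n)$ is shorter than $r_n/\log n$, so $h_\mu(\zeta')=h_\mu(\zeta)$. Also $\omega(\zeta)\le(\log n)/|\zeta|^2$ and $\sqrt t/|\zeta|\le2n^{-1/4}$. Lemma~\ref{lem:regular} gives, uniformly on $\cF$ and in $t$,
\[
\frac{H(\zeta')-H(\zeta)}{\sqrt{2t}}=\nabla H(\zeta)\cdot g+o(1)\frac\eta{|\zeta|}.
\]
Let $Y=\mathbf 1_\cF\,(H(\zeta')-H(\zeta))^2/(2t)$, so that $0\le Y\le\ell/t$. The variables $|\zeta|$, $\zeta/|\zeta|$ and $g$ are independent, and the conditions on the last two hold w.h.p. So \eqref{eq:energy} gives
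\[
\E Y=(1+o(1))\,\kappa_\eta\eta^2\Lambda(r_n),\qquad
\E Y^2\le K\eta^4\Lambda(r_n)/r_n^2\le K(\E Y)^2/r_n^2 .
\]
We have $\liminf\kappa_\eta\eta^2/(\kappa\eta_c^2)>1$: use $\kappa_\eta\to\kappa$ when $\eta\le3\eta_c$, and $\kappa_\eta\ge\kappa/4$ otherwise. Moreover, the limit of $n\kappa\eta_c^2\Lambda(r_n)$ tends to $1$ as $\epsilon\to0$. So for small $\epsilon$ we have $(n-1)\E Y\ge1+\epsilon$.

For independent copies $Y_l$ of $Y$, the exponential Markov inequality and the bound $e^{-x}\le1-x+x^2/2$ for $x\ge 0$ now give
\[
\Pi(t)\le\P\Big(\sum_{l<n}Y_l\le\frac{(n-1)\E Y}{1+\epsilon}\Big)\le\exp\Big(-cn\frac{(\E Y)^2}{\E Y^2}\Big)\le \exp(-cnr_n^2).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Take $\tau=e^{-n^2}$ and write $V=V_\tau$.

\emph{Approximate equilibria exist.} The region $L\le n^{-3/2}$ is covered by $O(n^3)$ sets $A_t$ with $t\le4n^{-3/2}$. By Lemmas~\ref{lem:pairs} and~\ref{lem:expand},
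\begin{equation}\label{eq:near}
M_\tau(L\le n^{-3/2})\le\exp(-cnr_n^2).
\end{equation}
On separated pairs all $t_i$ are infinite, so these pairs have mass at most $1$. With Lemma~\ref{lem:pairs}(3), this gives $\E V(\cB)^2\le1+o(1)$. Since $\E V(\cB)\to1$, we conclude that $V(\cB)\to1$ in probability.

\emph{They are close to exact equilibria.} Call $z\in\cB$ \emph{good} if $|H(z^*)-H(z)|\le\tau^{1/4}$ for some $z^*\in\cE$. We show that the expected $V$-mass of the other points tends to $0$.

By Fubini's theorem, it suffices to find such a $z^*$ w.h.p.\ under the following law: the pairs $(y_i,z_i)$ are independent with density $\varphi_\tau$, the vector $\xi$ is an independent standard Gaussian, $\phi=H(z)$ and $U=\Psi(\phi,y,\xi)$. W.h.p.\ the estimates of Lemma~\ref{lem:field} hold, $|y-z|\le n\sqrt\tau$, and every $z_i$ is at distance at least $n^{-2}$ from $\R^m\setminus\Omega$.

The Carbery--Wright inequality \cite{carbery} states that a nonzero polynomial $X$ of degree at most $d$ in independent standard Gaussians satisfies $\P(|X|\le\delta\|X\|_{L^2})\le Kd\,\delta^{1/d}$, with $K$ absolute. Given $z$, the polynomial $\Delta$ has degree at most $n$, and its $L^2$ norm is at least $1$ by \eqref{eq:meanone}. So w.h.p.\ $|\Delta|\ge n^{-2n}$. On these events $\|\Id-J\|\le n^5$, and hence
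\[
\|R\|\le\|\Id-J\|^{n-1}/|\Delta|\le n^{7n}.
\]

For $|v|\le\tau^{1/4}$ we have $|Z(\phi+v)-z|\le2n^2\tau^{1/4}$, so $Z(\phi+v)$ lies in the same component of $\Omega^n$ as $z$. Lemmas~\ref{lem:regular} and~\ref{lem:field} give
\[
H(Z(\phi+v))=\phi+Jv+\delta(v),\qquad|\delta(v)|\le n^K\sqrt\tau ,
\]
with $\delta$ continuous. Since $n^{7n+K}\sqrt\tau\le\tau^{1/4}$, the map $v\mapsto R\delta(v)$ sends the ball $|v|\le\tau^{1/4}$ into itself. By Brouwer's theorem it has a fixed point $v$. Then $H(Z(\phi+v))=\phi+v$, so $z^*=Z(\phi+v)$ belongs to $\cE$, as required.

\emph{Counting.} We now know that $V(\text{good})\ge1/2$ w.h.p. If $W$ is finite, assign each good point to one equilibrium that witnesses it. Two points assigned to the same equilibrium have $L\le4\sqrt\tau\le n^{-3/2}$. By the Cauchy--Schwarz inequality,
\[
V(\text{good})^2\le W\cdot(V\otimes V)(L\le n^{-3/2}).
\]
By \eqref{eq:near} and Markov's inequality, $W\ge\exp(cnr_n^2)$ w.h.p.
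\end{proof}

\subsection{The Poisson law below the critical weight}

In this subsection $\limsup\eta/\eta_c<1$. Fix $\gamma$ with $\limsup(\eta/\eta_c)^2<\gamma<1$.

\begin{lemma}\label{lem:det}
Under $\P^*$ the following hold.
\begin{enumerate}
\item If $\P^*(\cF_n)\to0$, then $\E^*[|\Delta|;\cF_n]\to0$.
\item W.h.p., $\sum_i\sigma_i^2\le\gamma$ and $1/\log n\le\Delta\le n$.
\item $\E^*|\Delta|\to1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $\det(\Id-xJ)=\sum_jd_jx^j$. Given $z$, distinct monomials in the expansion of this determinant are orthogonal. So the $d_j$ are orthogonal, and
\begin{equation}\label{eq:coeff}
\E^*[d_j^2\mid z]\le j!\sum_{|F|=j}\prod_{i\in F}\sigma_i^2\le\Big(\sum_i\sigma_i^2\Big)^j .
\end{equation}
Put $\epsilon_n=n^{-2/5}$ if $m\ge3$, and $\epsilon_n=n^{-1/2}(\log n)^{-1/4}$ if $m=2$. In both cases $n\epsilon_n^m\to0$ and $\eta/\epsilon_n\to0$. Call agent $i$ \emph{sensitive} if $|z_i|<\epsilon_n$. By \eqref{eq:energy} and Lemma~\ref{lem:regular},
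\[
\limsup n\,\E[\sigma^2;|\zeta|\ge\epsilon_n]<\gamma,\qquad
a_n:=n\,\E[1+\sigma;|\zeta|<\epsilon_n]\le Kn\epsilon_n^m(1+\eta/\epsilon_n)\to0 .
\]

(1) Fix a set $F$ of $q$ agents. Averaging the first bound of \eqref{eq:coeff} over the other agents gives
\[
\E^*\big[\Delta^2;\text{no agent outside $F$ is sensitive}\mid(z_i)_{i\in F}\big]
\le\prod_{i\in F}(1+\sigma_i^2)\sum_{j\ge0}\frac{(j+q)!}{j!}\gamma^j .
\]
The last sum equals $q!\,(1-\gamma)^{-q-1}$. Take square roots, integrate over the event that all agents of $F$ are sensitive, and sum over $F\ne\emptyset$. We obtain
\[
\E^*[|\Delta|;\text{some agent is sensitive}]\le\sum_{q\ge1}\frac{K^{q+1}a_n^q}{\sqrt{q!}}\to0 .
\]
The case $F=\emptyset$ gives $\E^*[\Delta^2;\text{no agent is sensitive}]\le1/(1-\gamma)$. These two bounds imply (1), and also $\E^*|\Delta|\le K$.

(2) The last bound gives $\Delta\le n$ w.h.p. Also, w.h.p.\ no agent is sensitive, and then $\max_i\sigma_i\le K\eta/\epsilon_n\to0$. The sum of $\sigma_i^2$ over agents who are not sensitive has variance at most $K(\eta/\epsilon_n)^2\to0$. Hence $\sum_i\sigma_i^2\le\gamma$ w.h.p.

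For the lower bound on $\Delta$ we follow the method of \cite{bordenave}. Condition on any sequence of values of $z$ with $\sum_i\sigma_i^2\le\gamma$ and $\max_i\sigma_i\to0$. For fixed $j$, expand $\E(\tr J^j)^2$ over pairs of closed walks of length $j$. A pair contributes only if it uses every directed edge an even number of times. It then leaves each visited vertex $i$ an even number $D_i$ of times, and contributes $O_j(1)\prod_i\sigma_i^{D_i}$. There are boundedly many patterns of coincidences among the vertices, so pairs with some $D_i\ge4$ contribute $O_j(\max_i\sigma_i^2)$ in total.

If all $D_i=2$, each visited vertex has a single successor, and the pair contributes exactly $\prod_i\sigma_i^2$. Either both walks go once around the same simple cycle, or each goes twice around its own cycle of length $j/2$. These cases contribute at most $j\gamma^j$ and $\gamma^j$. Thus $\limsup\E(\tr J^j)^2\le(j+1)\gamma^j$.

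Every subsequence therefore has a further subsequence along which the traces converge jointly in law to variables $X_j$ with $\E X_j^2\le(j+1)\gamma^j$. The series $\sum_jX_jx^j/j$ almost surely has radius of convergence greater than $1$. The formal identity
\[
\sum_{j\ge 0}d_jx^j=\exp\Big(-\sum_{j\geq 1}\tr(J^j)\,x^j/j\Big)
\]
expresses each $d_j$ as a fixed polynomial in the traces, and \eqref{eq:coeff} bounds the tail of $\Delta=\sum_jd_j$ uniformly in $n$. So along this subsequence $\Delta$ converges in law to $\exp(-\sum_jX_j/j)$, which is almost surely positive. Hence $\Delta\ge1/\log n$ w.h.p.

(3) By \eqref{eq:meanone}, $\E^*|\Delta|=1+2\E^*[|\Delta|;\Delta<0]$. Now apply (1) and (2).
\end{proof}

\begin{lemma}\label{lem:isolated}
Under $\P^*$, w.h.p.\ every $z'\in\cE\setminus\{z\}$ for which $r:=|H(z')-H(z)|\le2n^{-3/4}$ satisfies
\[
r\ge n^{-5}\qquad\text{and}\qquad\max_i|z_i'-z_i|>n^{1/20}r .
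\]
\end{lemma}

\begin{proof}
Let $R_i$ be the $i$th column of $R$. Up to sign, $\Delta R_{li}$ is the minor of $\Id-J$ without row $i$ and column $l$. For $l\ne i$, every monomial of this minor contains an entry of $J$ from row $l$. As in \eqref{eq:coeff}, its conditional second moment is at most $\sum_{F\ni l}|F|!\prod_{a\in F}\sigma_a^2$. Summing over $l$ and adding the principal minor gives, when $\sum_a\sigma_a^2\le\gamma$,
\[
\E^*[\Delta^2|R_i|^2\mid z]\le\sum_{j\ge0}(j+1)\gamma^j\le K .
\]
Next, $\omega(\zeta)\le\sum_{j\ne j'}|\zeta_j\zeta_{j'}|^{-1}$, so $\E[\omega(\zeta);\min_j|\zeta_j|\ge n^{-2}]\le K\log^2n$. W.h.p.\ all coordinates of $z$ exceed $n^{-2}$ in absolute value, so w.h.p.\ $\sum_i\omega(z_i)\le n\log^3n$. By Lemma~\ref{lem:det}(2) and Markov's inequality, w.h.p.
\[
\|RB\|^2\le\sum_i\sigma_i^2|R_i|^2\le\log^4n,\qquad\sum_i\omega(z_i)|R_i|\le n\log^5n .
\]
Assume these bounds and those of Lemma~\ref{lem:field}.

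Put $v=H(z')-H(z)$ and $w=z'-z$. We have $r>0$, because the angles determine a point of $\cE$. For every $i$,
\[
(1-\eta)|h_\mu(z_i')-h_\mu(z_i)|\le r+\eta\to0 .
\]
Since $h_\mu$ takes finitely many values, $h_\mu(z_i')=h_\mu(z_i)$. Lemmas~\ref{lem:regular} and~\ref{lem:field} then give
\[
v=Bw+\delta,\quad|\delta_i|\le K\eta\,\omega(z_i)|w_i|^2,\qquad w=\Xi v+f,\quad|f|\le\sqrt n\,(\log n)\,r^2 .
\]
So $v=RBf+R\delta$. As $\eta\le Kn^{-1/2}$, this yields
\[
r\le n^{0.51}\big(r^2+\max_i|w_i|^2\big).
\]
If $\max_i|w_i|\le n^{1/20}r$, we get $1\le2n^{0.61}r$, which contradicts $r\le2n^{-3/4}$. In any case $|w|\le n^2r$, so $1\le2n^{4.51}r$ and $r\ge n^{-5}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
By Proposition~\ref{prop:rice} and Lemma~\ref{lem:det}, $\lambda=\E W=\E^*|\Delta|\to1$. By Proposition~\ref{prop:stein}, it suffices to show that $b_1\to0$ and $b_2\to0$.

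By Proposition~\ref{prop:rice}, $b_1$ is the expectation of $|\Delta\Delta'|$, for two independent samples from $\P^*$, on the event that they are not separated. Hence
\[
b_1\le2\lambda\,\E^*[|\Delta|;|\Delta|>n]+n^2\cdot n(1-2\cdot4^{-m})^{n-1}\to0 .
\]

Call $z\in\cE$ \emph{typical} if $z\in\cB$, $0<\Delta\le n$, and the conclusion of Lemma~\ref{lem:isolated} holds at $z$. Let $W_0$ count the other equilibria. Under $\P^*$ the point $z$ is typical w.h.p., so $\E W_0\to0$ by Proposition~\ref{prop:rice} and Lemma~\ref{lem:det}(1).

Let $W_1$ count ordered pairs of distinct typical equilibria that are not separated. If such a pair has $L\le n^{-3/2}$, then $r^2/2\le L\le r^2$ and Lemma~\ref{lem:isolated} applies. So all these pairs lie in the open subset
\[
\mathcal A=\{\text{not separated, }L>n^{-3/2}\}\cup\{n^{-11}<L<1,\ \max_i|z_i-z_i'|>n^{1/20}\sqrt L\}
\]
of $\cB^2$. For $\tau\le n^{-11}$, the second set is covered by $O(n\log n)$ sets $A_t$, and its points in $A_t$ have $t\le6L$. By parts (2) and (3) of Lemma~\ref{lem:pairs}, $M_\tau(\mathcal A)\le\exp(-n^c)$ for all such $\tau$.

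Now fix $n$ and let $\tau\to0$. At a typical equilibrium $z^*$, the map $z\mapsto z-Z(H(z))$ vanishes and has Jacobian $\Delta$. The substitution $z=z^*+\sqrt{1-e^{-2\tau}}\,u$ and Fatou's lemma show that
\[
\liminf_{\tau\to0}V_\tau(\mathcal N)\ge1/\Delta\ge1/n
\]
for every neighbourhood $\mathcal N$ of $z^*$. Since $\mathcal A$ is open, $W_1\le n^2\liminf_{\tau\to0}(V_\tau\otimes V_\tau)(\mathcal A)$. Fatou's lemma again gives $\E W_1\le n^2\exp(-n^c)\to0$.

Finally, let $W_2$ count the typical equilibria that are separated from all other typical ones. Since $N_S$ and $N_{S'}$ are independent for separated supports, $\E[W_2(W_2-1)]\le\lambda^2$. An equilibrium that fails to be separated from another one is counted by $W_0$, or belongs to a pair counted by $W_1$, or is counted by $W_2$ while $W_0\ge1$. Therefore
\[
b_2\le\E W_0+\E W_1+\sqrt{(\lambda+\lambda^2)\,\P(W_0\ge1)}\to0 .\qedhere
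\]
\end{proof}

\subsection{Example: the double game}

Take $m=2$, write types as $(1-\theta,\theta)$, and let $\nu$ be uniform on $\theta\in[0,1]$. First let $\mu$ be a single atom, so that $\eta=0$ is a game of complete information. Then $h_\mu\in\{0,1\}$. For $\zeta=(\cos u,-\sin u)$ with $0<u<\pi/2$,
\[
h_\nu(\zeta)=\frac{\cos u}{\cos u+\sin u},\qquad|\nabla h_\nu(\zeta)|=\frac1{(\cos u+\sin u)^2}.
\]
The opposite quadrant contributes equally, and $h_\nu$ is constant on the other two. So
\[
\kappa=\frac1\pi\int_0^{\pi/2}\frac{du}{(\cos u+\sin u)^4}=\frac2{3\pi},\qquad\eta_c=\sqrt{\frac{3\pi}{n\log n}} .
\]
At the transition, the expected number of agents whose type comes from the continuous part is $\sqrt{3\pi n/\log n}$. The logarithm is due to agents who are almost indifferent in both local games, and whose threshold therefore moves very quickly.

Replacing the atom by any fixed finite prior, such as the uniform prior on $\{0,1/60,\dots,1\}$ used in \cite{huot}, multiplies $\kappa$ by a factor between $1$ and $4$. So it can lower the critical weight by a factor of at most $2$.

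\section{Conclusion}

For random Gaussian multigames with independent types and a fixed number of local games, Theorem~\ref{thm:discrete} shows that finite priors cannot raise the limiting probability of a pure equilibrium above $1-1/e$. For two actions and a fixed finite prior mixed with a fixed $C^2$ density, Theorem~\ref{thm:main} locates the continuous weight at which this probability jumps from $1-1/e$ to $1$. That weight tends to zero with the number of agents. Atomless information, which the classical theorems assume in order to cover every game, is thus much more than most large games of this class need.

Several questions remain open. We have not treated the window $\eta/\eta_c\to1$, nor payoff distributions other than the Gaussian. Theorem~\ref{thm:main} is also limited to two actions. With more actions each agent contributes several rows to $J$, with dependent variances, and the proof of Lemma~\ref{lem:det} no longer applies as it stands.

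\end{document}
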